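# How Far the Energy Constraint in the Weak Simplex Conjecture Can Be Relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n+1$ equiprobable codewords in $\mathbb R^n$ under white Gaussian noise, and replace the per-codeword energy constraint by a bound on the mean $p$-th power of the codeword norms. We locate two thresholds. For $p\ge n+C_0$, with $C_0$ an absolute constant, every affinely independent equilibrium of the alternating optimization of codewords and decision regions is a regular simplex. For $2<p<n$ and strong noise, we construct irregular equilibria. Optimality survives much longer: as $n\to\infty$, the least $p$ for which the regular simplex minimizes the average error probability at every noise level is $2\log n-\log\log n+1+2\gamma-\log(4\pi)+o(1)$, where $\gamma$ is Euler's constant.

## I. Introduction

The problem of placing $M=n+1$ equiprobable codewords in $\mathbb R^n$ so that they are best distinguished in Gaussian noise goes back to Shannon, and was studied at length by Balakrishnan [1]. Massey [2] separated two versions of the expected answer. The Weak Simplex Conjecture asserts that the regular simplex is optimal when each codeword has bounded energy. The Strong Simplex Conjecture asserts the same when only the average energy is bounded. Steiner [3] refuted the strong version by moving most codewords to the origin; see also [4].

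Pastore [5] approached the weak version by optimizing the codewords and the decision regions as separate variables. He argued that a facet and a Gaussian centroid determine a cell, so that neighboring cells of an equilibrium are mirror images, and that only the regular simplex has this property. Mulgund [6], who records unresolved steps in [5], proved the conjecture by a Gaussian product inequality. Uniqueness of the optimum is shown in [6], [7], and a stronger comparison of Gaussian maxima in [8]. Jin, Li, Tan and Wang [9] then used a reflection argument to extend optimality to all radially nonincreasing noise densities.

All these results bound each codeword separately. We ask how much of that constraint is needed, both for the optimality of the simplex and for Pastore's claim about equilibria. For $2\le p<\infty$, call a codebook $\mathcal W=(w_1,\dots,w_M)$ in $\mathbb R^n$ *admissible* if

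$$\frac1M\sum_{i=1}^M\|w_i\|^p\le1. \tag{1}$$

The strong conjecture is the case $p=2$, and the weak one is the limit $p\to\infty$. We know of no earlier result in between. The receiver observes $w_i+\sigma z$ with $z$ standard Gaussian, and $Q(\mathcal W)$ denotes the average probability of correct nearest-neighbor decoding. A *regular simplex* is understood to be inscribed in the unit sphere, and $Q_\triangle$ is its value of $Q$.

**Definition 1.** An admissible, affinely independent codebook with Voronoi cells $\mathcal D_i$ is an *equilibrium* if it maximizes $\sum_i\mathsf P\{w_i'+\sigma z\in\mathcal D_i\}$ over all admissible $(w_1',\dots,w_M')$, the cells being held fixed.

**Theorem 1.**

(a) *There is an absolute constant $C_0$ such that, for all $n\ge2$, $p\ge n+C_0$ and $\sigma>0$, every equilibrium is a regular simplex. For large $n$ one may take $C_0=7$.*

(b) *If $2<p<n$, then for all sufficiently large $\sigma$ there is an equilibrium that is not a regular simplex.*

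**Theorem 2.** *Let $p_n=2\log M-\log\log M+1+2\gamma-\log(4\pi)$. For every $\epsilon>0$ and all $n\ge n_0(\epsilon)$, the following hold.*

(a) *If $p\ge p_n+\epsilon$, then for every $\sigma>0$ each admissible codebook has error probability at least $1-Q_\triangle$, with equality only for regular simplices.*

(b) *If $2\le p\le p_n-\epsilon$, then for all sufficiently large $\sigma$ some admissible codebook has a smaller error probability.*

Thus, for large $n$, a logarithmic moment suffices for the simplex bound, whereas a proof by uniqueness of equilibria cannot go below $p=n$. We leave the window $n\le p<n+C_0$ undecided and do not compute $n_0$.

The proofs use the viewpoint of [5], but none of its assertions. We first describe where the two thresholds come from.

## II. Proof sketch

Take $n=3$, and place three codewords on an equilateral triangle and the fourth at its center. Raising the fourth to a height $h$ uses an amount $h^p$ of the budget (1). In the limit of strong noise, its cell is a needle-shaped cone of probability about $h^2$, and the gain is of order $h^3$. For $p<3$ the cost dominates, so the codeword is trapped near the origin. At finite noise there is also a small gain of order $h^2$, which lifts it slightly off the plane when $p>2$. The result is an irregular equilibrium. In dimension $n$ the exponent $3$ becomes $n$.

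For the converse, we reflect one cell of an equilibrium across the facet that it shares with another. If the two codewords have different energies, the two cones need not coincide. We join them by a path of cones over the same facet, along which the mean noise vector turns in a fixed plane. A curvature inequality limits how fast the first moment of the cone can grow along this path, and Lagrange's condition requires growth with exponent about $p$. In strong noise, the available exponent is roughly the squared length of the mean noise vector, which is at most $n$.

For the cells of the regular simplex, this squared length is only about $2\log M$, which suggests Theorem 2. To prove it, we must compare with all codebooks. Unless the noise is weak, we bound $Q-Q_\triangle$ by a sum of one-variable functions of the norms, in a way that is exact at the regular simplex. In weak noise we return to the path of cones.

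## III. Formal proof

Write $L=\log M$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set $\bar\Phi=1-\Phi$, $r=\varphi/\Phi$ and $H(y)=y+r(y)$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute except in Section III-B.

Integrating the largest likelihood gives

$$MQ(\mathcal W)=\mathsf E\max_i\exp\Big(\frac{\langle w_i,z\rangle}{\sigma}-\frac{\|w_i\|^2}{2\sigma^2}\Big). \tag{2}$$

Hence, as $\sigma\to\infty$, the quantity $\sigma(MQ-1)$ converges to $Q_\infty(\mathcal W)=\mathsf E\max_i\langle w_i,z\rangle$, uniformly on bounded sets.

### A. Geometry of equilibria

For distinct codewords, put $m_i=\mathsf E[z\,\mathbb 1\{w_i+\sigma z\in\mathcal D_i\}]$. Then $m_i/\sigma$ is the gradient in $w_i$ both of $MQ$ and of the sum in Definition 1. After rescaling to $\sigma=1$, the divergence theorem gives

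$$m_i=\sum_{k\ne i}\omega_{ik}(w_i-w_k). \tag{3}$$

Here $\omega_{ik}\|w_i-w_k\|$ is the integral of the $\mathcal N(w_i,I)$ density over the common facet of $\mathcal D_i$ and $\mathcal D_k$, so $\omega_{ik}=\omega_{ki}$.

If the codewords are affinely independent, the cells are simplicial cones whose common apex is the circumcenter $o$. All $\omega_{ik}$ are then positive, and no $m_i$ vanishes. We call such a codebook *stationary* if it exhausts the budget (1) and, for some $\mu>0$,

$$m_i=\mu a_iw_i,\qquad a_i=\frac{\|w_i\|^{p-2}}{\sum_k\|w_k\|^{p-2}}. \tag{4}$$

This is Lagrange's condition, so every equilibrium is stationary.

Summing (3) over $i$ gives $\sum_ka_kw_k=0$. Hence $m_i=\mu a_i\sum_ka_k(w_i-w_k)$, and comparing coefficients with (3) yields

$$\sum_ka_kw_k=0,\qquad \omega_{ik}=\mu a_ia_k. \tag{5}$$

### B. Irregular equilibria for $2<p<n$

Fix a unit vector $e$, and let the unit vectors $u_1,\dots,u_n$ form a regular simplex in $e^\perp$. Consider the linear space of pyramids

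$$w_k=\varrho u_k-h_0e\quad(k\le n),\qquad w_M=h_1e.$$

Let $\mathcal W_0$ be the pyramid with $h_0=h_1=0$ and $\varrho=\varrho_0=(M/n)^{1/p}$. Let $\mathcal K$ be the compact set of admissible pyramids with $\varrho\ge1/2$ and $|h_0|+|h_1|\le\varepsilon$. On $\mathcal K$, condition (1) implies $\varrho\le\varrho_0-c(h_0^2+|h_1|^p)$.

The variable $X=\max_k\langle u_k,z\rangle$ is nonnegative and satisfies $\mathsf P\{X\le y\}\le Cy^{n-1}$, because its sublevel sets in $e^\perp$ are dilates of a simplex. Since $Q_\infty$ is translation invariant,

$$\begin{aligned}Q_\infty(\mathcal W)&=\varrho\,\mathsf EX+\mathsf E\big((h_0+h_1)\langle e,z\rangle-\varrho X\big)_+\\&\le\varrho\,\mathsf EX+C|h_0+h_1|^n.\end{aligned}$$

As $2<p<n$, we can fix $\varepsilon<1/2$ so small that this is less than $Q_\infty(\mathcal W_0)$ whenever $|h_0|+|h_1|=\varepsilon$ or $\varrho=1/2$. For large $\sigma$, a maximizer $\mathcal W^*$ of $Q$ on $\mathcal K$ therefore avoids these two boundaries.

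Next we show that $\mathcal W^*$ is not flat. A pyramid in $\mathcal K$ with $h_0+h_1=0$ is a translate of a shrunken copy of $\mathcal W_0$, so it is no better than $\mathcal W_0$. By (3), raising the apex of $\mathcal W_0$ to a small height $h_1$ gains at least $ch_1^2$ at fixed $\sigma$, since the $\omega_{Mk}$ have positive limits as $h_1\to0$. Shrinking $\varrho$ to restore (1) costs only $O(h_1^p)$. Hence $\mathcal W^*$ is affinely independent. It is irregular because $\|w_M\|<1/2$.

By symmetry, the gradients of $Q$ and of the constraint at $\mathcal W^*$ lie in the space of pyramids. Lagrange's condition in that space thus shows that $\mathcal W^*$ is stationary.

It remains to check Definition 1. The function $Q_k(w)=\mathsf P\{w+\sigma z\in\mathcal D_k\}$ is log-concave. Its gradient at $w_k$ is $\mu'\|w_k\|^{p-2}w_k$, with $\mu'>0$ independent of $k$. As $\mathcal D_k$ is star-shaped about $w_k$, the conditional mean of $\|z\|^2$ given $w_k+\sigma z\in\mathcal D_k$ is at most $n$. Therefore $\|\nabla\log Q_k(w_k)\|\le\sqrt n/\sigma$.

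Take $\sigma\ge\sqrt n\,M^{1/p}$ and $\|w\|\le M^{1/p}$. Put $x=\|w\|/\|w_k\|$ and $\kappa=\|w_k\|\,\|\nabla\log Q_k(w_k)\|$, so that $\kappa\max(1,x)\le1$. Then $e^{\kappa(y-1)}\le y^{p-1}$ for $1\le y\le x$, and the reverse holds for $y\le1$. Log-concavity gives

$$Q_k(w)-Q_k(w_k)\le Q_k(w_k)\big(e^{\kappa(x-1)}-1\big)\le\frac{\mu'}p\big(\|w\|^p-\|w_k\|^p\big).$$

Summing over $k$ proves Theorem 1(b).

### C. Cones over a common facet

In Sections III-C to III-E, the codebook is stationary and rescaled to $\sigma=1$. Fix $i\ne j$ and write $w_i-w_j=2\theta e$, with $\theta>0$ and $\|e\|=1$. Then

$$w_i=v+h_ie,\qquad w_j=v-h_je,\qquad v\perp e,\qquad h_i+h_j=2\theta.$$

Here $v\ne0$, because every linear relation among the codewords is a multiple of the one in (5), and $M\ge3$.

The common facet of $\mathcal D_i$ and $\mathcal D_j$ is $o+\mathcal B$ for a simplicial cone $\mathcal B\subset e^\perp$. For $u\in e^\perp$, define

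$$\mathcal D(u)=\{o+x+te:\ t>0,\ x+tu\in\mathcal B\}.$$

There are $u_i,u_j$ such that $\mathcal D_i=\mathcal D(u_i)$ and the mirror image of $\mathcal D_j$ in the facet is $\mathcal D(u_j)$.

Let $z'$ be standard Gaussian in $e^\perp$, let $x_0=w_i-o-\theta e$, and put

$$\ell(x)=\log\mathsf P\{x_0+x+z'\in\mathcal B\}.$$

The gradient of $\ell$ is the conditional mean of $z'$ given this event. Its Hessian is the conditional covariance minus $I$.

This Hessian is negative definite. Indeed, each one-dimensional conditional marginal is $\varphi$ times a bounded log-concave function. That function tends to zero at one end of the line, since $\mathcal B$ is simplicial, so the marginal is not a normal density of unit variance. Its difference from the unit-variance normal density with the same mean then has the sign pattern $-,+,-$. Hence its variance is less than one.

Define

$$f_u(t)=e^{\ell(tu)-\ell(0)+\theta t-t^2/2},\qquad\Psi(u)=\int_0^\infty\frac{f_u(t)-f_0(t)}t\,dt.$$

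On the event $w_i+z\in\mathcal D(u)$, the height $t=\theta+\langle z,e\rangle$ has subprobability density $2\theta\omega_{ij}f_u(t)$. We have $\nabla\Psi(u)=\int_0^\infty f_u(t)\nabla\ell(tu)\,dt$. Integrating $f_u'$ gives $\int_0^\infty(t-\theta)f_u\,dt=1+\langle\nabla\Psi(u),u\rangle$. Therefore

$$\mathsf E\big[z\,\mathbb 1\{w_i+z\in\mathcal D(u)\}\big]=2\theta\omega_{ij}\Big(\nabla\Psi(u)+\big(1+\langle\nabla\Psi(u),u\rangle\big)e\Big). \tag{6}$$

For $k\in\{i,j\}$, the left side at $u=u_k$ equals $\mu a_k(v+h_ke)$, by (4) and reflection. Using (5), we obtain

$$\nabla\Psi(u_k)=\alpha_kv,\qquad h_k=\langle v,u_k\rangle+\frac1{\alpha_k},\qquad\alpha_k=\frac{a_k}{2\theta a_ia_j}. \tag{7}$$

### D. A curvature inequality

Fix $u$ and write $f=f_u$. With all integrals over $(0,\infty)$, set

$$Z=\int f,\qquad T=\frac1Z\int tf,\qquad J=\frac{T+2/T}{Z}.$$

We claim that for every $\xi\in e^\perp$,

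$$\xi^{\mathsf T}\nabla^2\Psi(u)\,\xi\le\frac J{1+J}\langle\nabla\Psi(u),\xi\rangle^2, \tag{8}$$

with strict inequality if $\xi\ne0$ and the right side vanishes.

With $1$ in place of $J/(1+J)$, this says that $e^{-\Psi}$ is convex. That is a limiting case of Ball's theorem [10] (see also [11]), and its analogue for spherical caps is the key step of [9]. Unequal energies require the smaller coefficient. We obtain it by the integration-by-parts method familiar from the Brascamp–Lieb inequality [12].

Let $V=-\log f$, $G(t)=\nabla^2\ell(tu)$ and $q(t)=\langle\nabla\ell(tu),\xi\rangle$. Then $q'=\xi^{\mathsf T}Gu$ and $V''=1-u^{\mathsf T}Gu\ge1$. The left side of (8) equals $\int tf\,(q^2+\xi^{\mathsf T}G\xi)$.

For a constant $\lambda$ to be chosen, define $\eta$ by $f(t)\eta(t)=\int_t^\infty f\,(q-\lambda)$. Since $f(0)=1$,

$$q-\lambda=V'\eta-\eta',\qquad q'=V''\eta-\frac{(f\eta')'}f,\qquad\eta(0)=\langle\nabla\Psi,\xi\rangle-\lambda Z.$$

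The matrix $G$ is bounded, so $q$, $\eta$ and the derivatives used below grow at most polynomially. Boundary terms at infinity therefore vanish. Expanding $(\xi+\eta u)^{\mathsf T}G(\xi+\eta u)\le0$ gives

$$\xi^{\mathsf T}G\xi\le-2\eta q'+(V''-1)\eta^2. \tag{9}$$

Integration by parts yields

$$\begin{aligned}\int tf(q-\lambda)&=\int f\eta,\\ \int tf(q-\lambda)^2&=\eta(0)^2+\int f\eta\eta'+\int tf\eta q',\\ \int tf\eta q'&=\int tfV''\eta^2+\int f\eta\eta'+\int tf\eta'^2.\end{aligned}$$

Combining these identities with (9), we find

$$\xi^{\mathsf T}\nabla^2\Psi\,\xi\le\eta(0)^2+\lambda^2ZT+2\lambda\int f\eta-\int tf(\eta^2+\eta'^2). \tag{10}$$

Define $\tau\ge0$ by $f(t)\tau(t)=\int_t^\infty(y-T)f(y)\,dy$, and let $\bar f(t)=\int_t^\infty f$. We need two bounds on $\tau$.

- The function $V'(y)-y$ is nondecreasing and has mean $1/Z-T$ under $f/Z$. Integrating its deviation from that mean against $f$ over $(t,\infty)$ gives $f-\bar f/Z-f\tau\ge0$. Hence $\tau\le1$.
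- A log-concave law has nonincreasing mean residual life, so $\int_t^\infty\bar f\le T\bar f(t)$. Hence $f\tau=(t-T)\bar f+\int_t^\infty\bar f\le t\bar f$.

Together they give $\int f\tau^2/t\le\int\bar f=ZT$. Since $\tau(0)=0$, we also have $T\int f\eta=\int tf\eta-\int f\tau\eta'$. Completing squares in $\eta$ and $\eta'$ now bounds the last two terms of (10) by

$$\frac{\lambda^2}{T^2}\Big(ZT+\int\frac{f\tau^2}t\Big)\le\frac{2\lambda^2Z}T.$$

The right side of (10) is thus at most $(\langle\nabla\Psi,\xi\rangle-\lambda Z)^2+J(\lambda Z)^2$. Minimizing over $\lambda$ proves (8).

If $\langle\nabla\Psi,\xi\rangle=0$, then $\lambda=\eta(0)=0$. For $\xi\ne0$, inequality (9) is then strict near $t=0$, which gives the asserted strictness.

### E. Comparing two codeword energies

By (8), $e^{-\Psi}$ has a positive definite Hessian. By (7), each of $u_i,u_j$ minimizes it on a hyperplane $\{\langle v,u\rangle=y\}$ of $e^\perp$. A finite convex function with a unique minimizer on one hyperplane is coercive on every parallel one. So there is a unique minimizer $u(y)$ for each $y$, and it is smooth in $y$ by the implicit function theorem.

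Write $\nabla\Psi(u(y))=\alpha(y)v$. The gradient never vanishes, since $\Psi$ has a positive derivative in the directions interior to $\mathcal B$. Hence $\alpha>0$, by (7) and continuity. Differentiating, and using $\langle v,u'\rangle=1$ and (8), gives

$$\alpha'=u'^{\mathsf T}\nabla^2\Psi\,u'\le\frac J{1+J}\,\alpha^2.$$

Thus $h=y+1/\alpha$ has derivative at least $1/(1+J)$. We take $h$ as the parameter of the path, so that $d\alpha/dh\le J\alpha^2$.

By (6), the conditional mean of $z$ given $w_i+z\in\mathcal D(u)$ is $\kappa(v+he)$ along the path, where $\kappa=\alpha/Z$. In particular $T=\theta+\kappa h$. For $h>0$ we conclude that

$$\frac{d\log\alpha}{d\log h}\le\kappa h\Big(T+\frac2T\Big)\le2+\Gamma,\qquad\Gamma:=\kappa hT. \tag{11}$$

*Equal norms.* If all norms agree, then $h_i=h_j$, so $u_i=u_j$. The cells $\mathcal D_i,\mathcal D_j$ are thus mirror images, as anticipated in [5]. Their facets towards any third cell $\mathcal D_k$ correspond under the reflection, so $\omega_{ik}\|w_i-w_k\|=\omega_{jk}\|w_j-w_k\|$. By (5), all the $\omega_{ik}$ are equal. Hence all distances are equal, and the codebook is a regular simplex.

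*Unequal norms.* Otherwise, split the sum $\sum_ka_kw_k=0$ into the codewords of largest norm and the others. The two parts have a nonpositive scalar product. We can therefore choose $w_i$ of largest norm and $w_j$ with

$$\rho:=\frac{\|w_i\|}{\|w_j\|}>1,\qquad\langle w_i,w_j\rangle=\|v\|^2-h_ih_j\le0.$$

Then $h_i>h_j>0$. The inequality $(h_i-h_j)(h_ih_j-\|v\|^2)\ge0$ can be written in the two forms

$$\frac{h_i}{h_j}\le\rho^2,\qquad R_0:=\frac{\langle w_i,w_j\rangle+\|w_i\|^2}2\ge\frac{\theta\|v\|^2}{h_j}. \tag{12}$$

By (4) and (7), $\alpha_i/\alpha_j=\rho^{p-2}$. Let $h_*\in[h_j,h_i]$ be the first point at which $\alpha=\alpha_i$. Integrating (11) and using (12) gives

$$(p-6)\log\rho\le\int_{h_j}^{h_*}\Gamma\,\frac{dh}h\le2\log\rho\,\max_{[h_j,h_*]}\Gamma. \tag{13}$$

We estimate $\Gamma$ on this interval in two ways.

For the first estimate, note that $a_i\ge1/M$, so

$$\kappa hZ=\alpha h\le\alpha_ih_i\le1/a_j\le M\rho^p.$$

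Suppose $T\ge1$, and choose $Y$ with $H(Y)=T$. Then $Y\ge T-1$. The density $r(Y)e^{Yt-t^2/2}$ on $(0,\infty)$ has the same mean as $f/Z$, and the ratio of $f/Z$ to it is log-concave. If this ratio exceeded one at $t=0$, the densities would cross only once and their means would differ. Hence $Z\ge1/r(Y)\ge e^{(T-1)^2/2}$. It follows that

$$\Gamma\le M\rho^p\,Te^{-(T-1)^2/2}\qquad(T\ge1). \tag{14}$$

Since always $\Gamma\le T^2$, we obtain $\Gamma\le C(L+p\log\rho)$. If $p/L$ exceeds a suitable absolute constant, (13) therefore forces

$$\log\rho\ge c. \tag{15}$$

For the second estimate, apply the divergence theorem on the cone $\mathcal D(u)$ to the field $y-o$ times the $\mathcal N(w_i,I)$ density. There is no boundary flux, so the conditional mean of $\langle z,w_i+z-o\rangle$ is $n$. By Jensen's inequality,

$$n\ge\kappa^2(h^2+\|v\|^2)+\kappa(h\theta+R),\qquad R=\langle v,w_i-o\rangle. \tag{16}$$

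The number $\|w_k\|^2-2\langle w_k,o\rangle$ does not depend on $k$. By (5), it equals $\bar E=\sum_ka_k\|w_k\|^2$. Substituting $v=(h_jw_i+h_iw_j)/(2\theta)$ gives

$$R=\tfrac12\big(\langle w_i,w_j\rangle+\bar E\big).$$

The power mean inequality gives $\bar E\ge M^{-2/p}\|w_i\|^2$, and (15) gives $R_0\ge\frac12(1-1/\rho)\|w_i\|^2\ge c\|w_i\|^2$. For large $p/L$ we thus have $R\ge R_0/\beta$ with $\beta=1+CL/p$. Since $\Gamma=\kappa^2h^2+\kappa h\theta$, inequalities (16) and (12) imply

$$\Gamma\le n\max\Big\{\frac{h^2}{h^2+\|v\|^2},\ \frac{\beta h_jh}{\beta h_jh+\|v\|^2}\Big\}.$$

The first fraction has integral $\log\rho$ against $dh/h$ over $[h_j,h_i]$. The second exceeds the first only for $h<\beta h_j$, and then by at most $\beta-1$. From (13) and (15) we conclude that

$$p\le n+6+\frac{CnL^2}{p^2}.$$

Now let $p\ge n+C_0$ with $C_0$ large, or let $p\ge n+7$ with $n$ large. Then $p/L$ is large and the last term is less than one, which is a contradiction. So all norms agree, and Theorem 1(a) is proved.

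### F. A separable bound on the decoding probability

We use two facts from [6, Lemma 4.1 and Proposition 5.3]. The first is a case of an inequality of Milman, Nakamura and Tsuji.

1. If $u_i$ are unit vectors and $f_i\ge0$ are bounded log-concave functions with $\int f_i\varphi>0$ and $\int yf_i(y)\varphi(y)\,dy=0$, then $\mathsf E\prod_if_i(\langle u_i,z\rangle)\ge\prod_i\int f_i\varphi$.
2. The formula $\mathcal F(H(y))=\log\Phi(y)+r(y)^2/2$ defines an increasing concave bijection $\mathcal F:(0,\infty)\to(-\infty,0)$, with $\mathcal F'(H(y))=r(y)$.

The tilting argument of [6] also applies to unequal thresholds. Whenever all $\beta_i=y_i+\langle u_i,\zeta\rangle$ are positive, it gives

$$\log\mathsf P\{\langle u_i,z\rangle\le y_i\ \forall i\}\ge\sum_i\mathcal F(\beta_i)-\tfrac12\|\zeta\|^2. \tag{17}$$

To see this, maximize the right side over $\zeta$. The maximum is attained, and there $\zeta=\sum_i\mathcal F'(\beta_i)u_i$. The functions $f_i(y)=e^{\mathcal F'(\beta_i)y}\mathbb 1\{y\le\beta_i\}$ satisfy the hypotheses of Fact 1, with $\int f_i\varphi=e^{\mathcal F(\beta_i)}$. A shift of $z$ by $\zeta$ yields (17).

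We have $\mathcal F''(H)=-rH/(1-rH)$, so $|\mathcal F''|\le1$ on $[2,\infty)$. Taylor expansion at $H(y)$ gives

$$\mathcal F(y+a)\ge\log\Phi(y)+\tfrac12a^2-(a-r(y))^2\qquad(2\le y\le\infty,\ a\ge0). \tag{18}$$

The standard expansions $H(y)\sim1/|y|$ and $H'(y)\sim y^{-2}$ at $-\infty$ give

$$H(y)\ge\frac c{1+|y|},\qquad\mathcal F'(\beta)\le C(1+\beta^{-1}),\qquad|\mathcal F''(\beta)|\le C(1+\beta^{-2}). \tag{19}$$

From now on $n$ is large. Put $s=\sigma^{-1}\sqrt{M/n}$, and assume in this subsection that $s\le12\sqrt L$. All estimates are uniform in $s$. Define $b$ by $M\bar\Phi(b)=1$, so that $b^2=2L-\log(4\pi L)+o(1)$. Set $\delta=L^{-1/8}$, $F=\Phi^n$ and

$$t_x=\frac{t-s/2}x+\frac{sx}2,\qquad d\pi=se^{st-s^2/2}\,dt,$$

$$A=\int\varphi F'\,d\pi,\qquad d\nu=\frac{\varphi F'\,d\pi}A,\qquad g(x)=\mathsf E_\nu\frac{\varphi(t_x)}{\varphi(t)}.$$

The following three claims are proved in the Appendix.

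- **(A1)** The mode $t_*$ of $\nu$ lies in $[b-1,7\sqrt L]$, and $|t-t_*|$ is stochastically smaller than $|\mathcal N(0,1/2)|$.
- **(A2)** The moment $\bar m=\mathsf E_\nu(t-s/2)^2$ is at most $p_n-3+o(1)$.
- **(A3)** We have $g(x)\ge e^{-\bar m(x^{-2}-1)/2}$ for $0<x\le1$, and $g(x)\le x^{\bar m}e^{-c(x-1)^3L}$ for $1\le x\le2$.

Given a codebook, let

$$\bar x_i=\Big(\frac{n\|w_i\|^2+1}M\Big)^{1/2},\qquad x_i=\max(\bar x_i,1-\delta).$$

We show that if all $x_i\le2$, then

$$M\big(Q(\mathcal W)-Q_\triangle\big)\le A\sum_i\psi(x_i), \tag{20}$$

where

$$\psi(x)=\int_1^xg+\frac{x-1}n+\frac{(x-1)^2}{\sqrt M}+\mathbb 1\{x>1+\delta\}\,e^{Cb}g(x).$$

As in [6], append to all vectors $w_i/\sigma$ the common coordinate $s/\sqrt M$ in a new direction $e_0$. If $\bar x_i<x_i$, append also a private coordinate that brings the norm up to $sx_i$. This cannot decrease $Q$, since the decoder may ignore the new coordinates. The resulting vectors are $sx_iu_i$, with $\|u_i\|=1$ and $\langle u_i,e_0\rangle=1/(x_i\sqrt M)$. For the regular simplex, $Q$ is unchanged and the $u_i$ are orthonormal. Integrating over level sets in (2) therefore gives

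$$M(Q-Q_\triangle)\le\int\big(\Phi(t)^M-P(t)\big)\,d\pi,\qquad P(t)=\mathsf P\{\langle u_i,z\rangle\le t_{x_i}\ \forall i\}.$$

Below, functions without an argument are evaluated at $t$. We always apply (17) with $\zeta=\sqrt M\,re_0$, so that $\langle u_i,\zeta\rangle=r/x_i$. We shall prove

$$\Phi^M-P\le\sum_i\Big\{F\big(\bar\Phi(t_{x_i})-\bar\Phi\big)+\frac{\varphi F'}n(x_i-1)+\mathcal E_i\Big\} \tag{21}$$

with suitable remainders $\mathcal E_i\ge0$. Because $e^{st}\partial_x\bar\Phi(t_x)=-\partial_t\big(e^{st}\varphi(t_x)\big)$, the first two terms integrate against $\pi$ to $A$ times the first two terms of $\psi(x_i)$. We treat two ranges of $t$ separately.

*The range $t<b-1$.* Put $K=1+|t|+s$. Here we may take $\mathcal E_i=CMK^4F(x_i-1)^2$.

If some $|x_i-1|\ge c/K^2$, this choice makes the right side of (21) at least $F$, because the other terms sum to at least $-2MF$. Otherwise, consider $\beta(x)=t_x+r/x$ for $|x-1|<c/K^2$. We have $\beta(1)=H$ and $|\beta'|,|\beta''|\le CK$. By (19), for small $c$ we get $\beta\ge H/2$, and the second derivative of $\mathcal F\circ\beta$ is $O(K^4)$. By (17) and $e^y\ge1+y$,

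$$\Phi^M-P\le\Phi^M\sum_i\big(\mathcal F(\beta(1))-\mathcal F(\beta(x_i))\big).$$

Each summand, with its factor $\Phi^M$, has derivative $F\varphi\,(r-\partial_xt_x)$ at $x=1$. The first two terms of (21) have the same derivative, and their second derivative is $O(K^2F)$. Taylor's theorem proves (21).

In this range $d\pi\le sM\,dt$, while $A=s\int\varphi(t-s)\,dF\ge sM^{-C}$. Moreover $F\le\Phi(b-1)^{n-1}\Phi$, and $\Phi(b-1)^{n-1}\le\exp(-ce^b)$ decays faster than every power of $M$. So the integral of $\mathcal E_i$ over this range is at most $A(x_i-1)^2/M$.

*The range $t\ge b-1$.* If $x_i\le1+\delta$, set $y_i=t_{x_i}$. Then $|y_i-t|\le C|x_i-1|t$, so $y_i\ge2$. If $x_i>1+\delta$, set $y_i=\infty$ and pay $\bar\Phi(t_{x_i})$ by the union bound. From (17), (18) and $x^{-2}-1\ge-2(x-1)$, we get

$$\begin{aligned}\Phi^M-P\le{}&\Phi^M\sum_i\Big\{\log\frac{\Phi}{\Phi(y_i)}+r^2(x_i-1)+\Big(\frac r{x_i}-r(y_i)\Big)^2\Big\}\\&+\sum_{x_i>1+\delta}\bar\Phi(t_{x_i}).\end{aligned}$$

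On $[2,\infty)$, both $|\Phi'|$ and $|r'|$ are at most $2|\varphi'|$. Also $\Phi^Mr^2=\varphi F'/n$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Hence (21) holds with

$$\mathcal E_i=\frac{C\varphi F'}M\Big[\Big(\frac{\varphi(y_i)}\varphi-1\Big)^2+(x_i-1)^2\Big]+\mathbb 1\{x_i>1+\delta\}(1-F)\bar\Phi(t_{x_i}).$$

The bracket is at most $C(\delta^{-2}+t^4e^{C\delta t^2})(x_i-1)^2$. By (A1), the first part of $\mathcal E_i$ integrates to at most $AM^{-1+o(1)}(x_i-1)^2$.

For the second part, $x>1$ implies $t_x>0$, and so

$$\int_{b-1}^\infty(1-F)\bar\Phi(t_x)\,d\pi\le2M\int_{b-1}^\infty\varphi\,\varphi(t_x)\,d\pi,\qquad Ag(x)\ge\frac M4\int_b^\infty\varphi\,\varphi(t_x)\,d\pi.$$

The measure $\varphi\,\varphi(t_x)\,d\pi$ is proportional to $e^{-(1+x^{-2})(t-s/2)^2/2}dt$. Its tails from $b-1$ and from $b$ thus differ by a factor of at most $e^{Cb}$. This proves (20).

### G. Assembling it all: the optimality threshold

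The admissible set shrinks as $p$ grows. For Theorem 2(a), we may therefore take $p=p_n+\epsilon$ with $0<\epsilon\le1$. By convexity and (1), $\sum_i\bar x_i^p\le M$. In particular $x_i\le M^{1/p}\le2$.

*The case $s\le12\sqrt L$.* Put $p_0=p-\epsilon/2$, so that $p_0\ge\bar m+3$ by (A2). We bound the deficit

$$\Delta(x)=\frac{x^p-1}p-\int_1^xg.$$

For $x\le1$, (A3) gives $g(x)\ge g_0(x):=e^{-(p_0-3)(x^{-2}-1)/2}$. The substitution $x=(1+2y)^{-1/2}$ shows that

$$\int_0^1g_0=\int_0^\infty e^{-(p_0-3)y}(1+2y)^{-3/2}\,dy\ge\frac1{p_0}.$$

The function $\log(g_0(y)/y^{p_0-1})$ is concave in $\log y$ and vanishes at $y=1$. On $(0,1)$ it can therefore change sign only from negative to positive. It follows that $\int_x^1g_0\ge\int_x^1y^{p_0-1}dy$ for all $x\le1$. Hence

$$\Delta(x)\ge\int_x^1y^{p_0-1}(1-y^{\epsilon/2})\,dy\ge\frac\epsilon2\int_x^1y^{p_0-1}(1-y)\,dy\ge\frac{\epsilon(1-x)^2}{4p^2}.$$

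For $1\le x\le2$, (A3) gives

$$\Delta(x)\ge2\int_1^x(y-1)y^{p-3}\,dy\ge(x-1)^2.$$

If $x>1+\delta$, restricting this integral to $[x-1/p,x]$ also gives $\Delta(x)\ge\delta x^{p-3}/(3p)$. By (A3), this exceeds $2e^{Cb}g(x)$, because $\delta^3L=L^{5/8}$ while $b\le\sqrt{2L}$.

Together with $x-1\le(x^p-1)/p$, these estimates show that

$$\psi(x)\le\frac Mn\cdot\frac{x^p-1}p-\frac{\epsilon(x-1)^2}{8p^2}\qquad(1-\delta\le x\le2).$$

If $x_i\ne\bar x_i$, replacing $x_i^p$ by $\bar x_i^p$ changes the first term by at most $e^{-\delta p}\le\epsilon\delta^2/(16p^2)$. Summing in (20) now gives

$$M(Q-Q_\triangle)\le-\frac{A\epsilon}{16p^2}\sum_i(x_i-1)^2.$$

So $Q\le Q_\triangle$, and equality forces all codewords onto the unit sphere. There the regular simplex is the unique optimum [6, Corollary 2.6], [7, Theorem 3].

*The case $s>12\sqrt L$.* Take an optimal codebook, which exists by compactness, and rescale to $\sigma=1$. We first show that it is affinely independent.

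Put $D_{ik}=\|w_i-w_k\|^2/8$ and $D=s^2/4>36L$. By (1), the average of the $D_{ik}$ over pairs is at most $D$. The pairwise error probability is $\Xi(D_{ik})$, where $\Xi(y)=\bar\Phi(\sqrt{2y})$ satisfies $\Xi''\ge-\Xi'\ge\Xi$. Optimality and the union bound for the simplex give

$$\Xi(D_{ik})\le M(1-Q)\le Mn\,\Xi(D).$$

Hence $D_{ik}\ge D-2L$.

A point $y$ at least as close to $w_k$ and $w_l$ as to $w_i$ satisfies $3\|y-w_i\|^2\ge8(D-2L)$. This holds because the sum of its three squared distances is at least one third of the sum of the squared sides of the triangle. Such points form a convex set, whose probability under $\mathcal N(w_i,I)$ is therefore at most $\Xi(\frac43(D-2L))\le M^{-9}\Xi(D)$. Bonferroni's inequality yields

$$\sum_{i\ne k}\big(\Xi(D_{ik})-\Xi(D)\big)\le M^{-6}\,\Xi(D).$$

Since $\Xi''\ge\Xi(D)/4$ on $(0,D+1]$, each summand is at least

$$\Xi'(D)(D_{ik}-D)+\tfrac18\Xi(D)\min\{1,(D_{ik}-D)^2\}.$$

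The linear terms have a nonnegative sum, so $|D_{ik}-D|\le3M^{-3}$. If $\sum_k\beta_k=0$, it follows that $\|\sum_k\beta_kw_k\|^2\ge4(D-3M^{-2})\sum_k\beta_k^2$.

The codebook is thus affinely independent and, being optimal, an equilibrium. Its distances are at least $1.4s$ and its norms are at most $2s$. By (1), at least two norms are at most $s$, so every norm is at least $0.4s$.

If the norms were unequal, Section III-E would apply with $\rho\le5$, $M\rho^p\le M^6$ and $T\ge\theta\ge8\sqrt L$. Then (14) gives $\Gamma\le1$, and (13) gives $p\le8$, which is false for large $n$. So the norms agree, and the codebook is a regular simplex. This proves Theorem 2(a).

*Sharpness.* Following Steiner's idea [3], we silence a codeword, using the codebook $\mathcal W_0$ of Section III-B. If $E_k$ is the expected maximum of $k$ independent standard normals, then $Q_\infty$ equals $\sqrt{M/n}\,E_M$ for the regular simplex, whereas

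$$Q_\infty(\mathcal W_0)=\Big(\frac Mn\Big)^{1/p}\sqrt{\frac n{n-1}}\,E_n>\Big(1+\frac1{pM}\Big)\sqrt{\frac Mn}\,E_n.$$

We have $E_M=M\int\varphi\,dF$ and $E_M-E_n=\int\chi\varphi\,dF$, where $\chi(t)=1-t\bar\Phi(t)/\varphi(t)$. Let $\nu_0$ be the probability measure proportional to $\varphi\,dF$. Then $\mathcal W_0$ beats the regular simplex for all large $\sigma$ as soon as

$$p\le\frac{E_n}{M(E_M-E_n)}=\frac1{\mathsf E_{\nu_0}\chi}-\frac1M.$$

By (22) below, the right side is $p_n+o(1)$. This proves Theorem 2(b).

## IV. Appendix

We prove (A1)–(A3) and evaluate $\mathsf E_{\nu_0}\chi$. With $\hat t=t-s/2$, the density of $\nu$ is proportional to $e^{-\hat t^2}\Phi(t)^{n-1}$. The case $s=0$ gives $\nu_0$.

*Claim (A1).* The mode solves $2\hat t=(n-1)r(t)$. Comparing the two sides, with $M\varphi(b)\sim b$, gives

$$\max(b-1,s/2)\le t_*\le\max(b,s/2)+1.$$

The density is $e^{-(t-t_*)^2}$ times a log-concave function that is largest at $t_*$. This implies the stochastic bound.

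*The law $\nu_0$.* The variable $Y=b(t-b)$ has a log-concave density proportional to $e^{-2Y-Y^2/b^2}\Phi(b+Y/b)^{n-1}$. This expression converges pointwise to the probability density $\exp(-2Y-e^{-Y})$. Log-concavity supplies a common bound $Ce^{-c|Y|}$, so all moments converge. In particular $\mathsf EY\to\gamma-1$, and

$$\mathsf E_{\nu_0}t^2=b^2+2\gamma-2+o(1)=p_n-3+o(1).$$

For $t\ge b-1$, the expansion of Mills' ratio gives

$$\chi(t)=t^{-2}-3t^{-4}+O(t^{-6})=b^{-2}-(2Y+3)b^{-4}+O\big((1+Y^4)b^{-6}\big).$$

The range $t<b-1$ contributes less than any power of $M$ to $\mathsf E_{\nu_0}\chi$. This follows from $\chi\varphi\le1+|t|$, $\int\varphi\,dF\ge1/M$ and $\Phi(b-1)^{n-1}\le\exp(-ce^b)$. Hence

$$\frac1{\mathsf E_{\nu_0}\chi}=b^2+2\gamma+1+o(1)=p_n+o(1). \tag{22}$$

*Claim (A2).* If $s\ge b$, the bounds on $t_*$ give $\bar m\le(b/2+2)^2$, which suffices. If $s\le b$, then (A1) gives $\mathsf E_\nu\hat t_-^{\,2}=o(1)$. The likelihood ratio of the law of $\hat t$ to $\nu_0$ is proportional to $(\Phi(\hat t+s/2)/\Phi(\hat t))^{n-1}$, which is decreasing. Hence $\mathsf E_\nu\hat t_+^{\,2}\le\mathsf E_{\nu_0}t^2$, and the claim follows.

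*Claim (A3).* Expanding the squares gives

$$g(x)=e^{s^2(1-x^2)/8}\,\mathsf E_\nu e^{-\hat t^2(x^{-2}-1)/2}.$$

For $x\le1$, the lower bound follows from Jensen's inequality.

For $1\le x\le2$, put $\vartheta=x^{-2}$. Let $\bar m_\vartheta$ be the second moment of $\hat t$ under the density proportional to $e^{-(1+\vartheta)\hat t^2/2}\Phi(t)^{n-1}$. Then

$$\Lambda(x):=\frac{xg'(x)}{g(x)}=\vartheta\bar m_\vartheta-\frac{s^2x^2}4,\qquad\frac{d\bar m_\vartheta}{d\vartheta}=-\frac12\operatorname{Var}_\vartheta(\hat t^2).$$

In particular $\bar m_\vartheta\ge\bar m$. The Brascamp–Lieb inequality [12] states that $\operatorname{Var}k\le\mathsf E[k'^2/V'']$ under a density $e^{-V}$ with $V''>0$. Here it gives $\operatorname{Var}_\vartheta(\hat t^2)\le4\bar m_\vartheta/(1+\vartheta)$, so

$$x\Lambda'(x)\le-2\vartheta\,\frac{1-\vartheta}{1+\vartheta}\,\bar m_\vartheta-\frac{s^2x^2}2\le-c(x-1)\Big(\bar m+\frac{s^2}4\Big).$$

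By (A1), $\bar m+s^2/4\ge\frac12\mathsf E_\nu t^2\ge L/2$. Since $\Lambda(1)\le\bar m$ and $g(1)=1$, two integrations give $\log g(x)\le\bar m\log x-c(x-1)^3L$, as claimed.
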